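\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Finite-Length Cost of Short XOR Queries\\ in Crowdsourced Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $n$ i.i.d.\ Ber$(p)$ labels from $m$ noisy, nonadaptive XOR queries of at most $\Delta$ items each. For workers who fail to respond with probability $r$, Pang, Mahdavifar and Pradhan showed that $\Delta=O(\log\frac1\epsilon\,\log n)$ suffices at a gap $\epsilon$ from the Shannon limit. We show that the least possible $\Delta$, for any fixed error probability, is
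\[
\max\Big\{\frac nm\cdot\frac{\ln n}{\ln(1/r)},\ \frac{\ln(1/\epsilon)}{2\ln(1/(1-2p))}\Big\}+O(1),
\]
uniformly down to gaps of order $n^{-1/2}$. This follows from matching bounds on the best probability of recovery over all query matrices, which hold for every nontrivial binary-input symmetric noise model with finitely many outputs. The same bounds give a third-order expansion of the optimal number of queries, with two explicit terms for the cost of sparsity. They also give the sharp constant $\gamma_1$ such that, for $\gamma>\gamma_1$, XOR queries of size $\gamma\ln n$ need only $O(1)$ more queries than arbitrary adaptive yes/no questions.
\end{abstract}

\section{Introduction}

\subsection{Crowdsourcing: Classification with Short Queries}
A taskmaster who wants the binary labels of $n$ items can ask a crowd of workers about groups of items. An XOR query asks whether a group contains an odd number of items with label $1$ \cite{MP,PMP19}. Such queries can compress the labels and also protect them against missing or wrong answers. Since a worker can inspect only a few items, a scheme has two costs: the number $m$ of queries and the largest number $\Delta$ of items in a query.

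Suppose that the labels are i.i.d.\ Ber$(p)$ and that each query goes unanswered with probability $r$. Let $H_b$ be the binary entropy function in bits. The main theorem of Pang, Mahdavifar and Pradhan \cite[Theorem 5]{PMP19} states that, for fixed $\epsilon$, all labels can be recovered with high probability from
\begin{equation}\label{eq:m}
m=\big\lceil n[H_b(p)+\epsilon(1-H_b(p))]/(1-r)\big\rceil
\end{equation}
queries of size $O(\log\frac1\epsilon\,\log n)$. That theorem gives no lower bound on the size, and it does not cover gaps that shrink with $n$. Wrong answers and joint source-channel designs are named in \cite{PMP19} as open directions.

\subsection{Our Contributions}
We determine the tradeoff between $m$, $\Delta$ and the error probability when $m$ is linear and $\Delta$ is logarithmic in $n$. Our worker model includes both missing and wrong answers. Propositions \ref{prop:conv} and \ref{prop:ach} show that the best probability of recovery is, up to small explicit errors, a Poisson factor times a Gaussian factor. Three results follow.

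First, in the setting of \eqref{eq:m}, Theorem \ref{thm:size} gives the optimal query size up to an additive constant. The product of logarithms becomes a maximum with exact coefficients, and $\epsilon$ may be as small as a constant times $n^{-1/2}$. Second, Theorem \ref{thm:number} expands the optimal number of queries into the entropy term, the dispersion term, the logarithmic term, and two corrections due to sparsity. Third, Corollary \ref{cor:price} finds the query size beyond which sparsity, linearity and nonadaptivity together cost only a bounded number of queries.

The converses hold for every query matrix, with no regularity assumption. As in \cite{PMP19}, the schemes come from random coding, and we do not claim efficient decoding.

\section{Preliminaries}

\subsection{XOR Queries and Symmetric Channels}
Entropies are in nats, and $h=H_b\ln2$. We identify a binary vector $u$ with its support and write $|u|$ for its weight. The standard normal distribution function is $\Phi$.

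The labels $X=(X_1,\dots,X_n)$ are i.i.d.\ Ber$(p)$ with $0<p<\frac12$, and $\theta=1-2p$. A scheme is a matrix $A\in\Ftwo^{m\times n}$ with row weights at most $\Delta$. Its columns are $a_1,\dots,a_n$. The worker on query $j$ has a \emph{reliability} $\phi_j\in[0,1]$, drawn from a fixed law with finite support, and makes an error $E_j\sim{\rm Ber}((1-\phi_j)/2)$. The pairs $(\phi_j,E_j)$ are i.i.d.\ and independent of $X$. After choosing $A$, the taskmaster observes $\phi=(\phi_j)$ and
\[
Y=AX+E .
\]
Every binary-input memoryless symmetric (BMS) channel with finitely many outputs is equivalent to such a model. Unresponsive workers correspond to $\phi_j=0$ with probability $r$ and $\phi_j=1$ otherwise, since a missing answer may be replaced by a coin flip. Workers who err with probability $q$ correspond to $\phi_j\equiv1-2q$.

Let $C$ and $V_c$ be the mean and variance of $\ln(1+\phi_1(-1)^{E_1})$. These are the capacity and dispersion of the channel. Let
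\[
Z=\E\sqrt{1-\phi_1^2},\qquad \chi=\E\,\phi_1^2,\qquad V_s=p(1-p)\ln^2\frac{1-p}{p}.
\]
We assume $0<Z<1$, which excludes only perfect and useless crowds.

Let $\psi(k)$ be the least error probability in guessing one Ber$(p)$ label from $k$ independent answers about that label alone. Let $\hat\psi$ be the greatest convex function on $[0,\infty)$ that is at most $\psi$ at the integers. For unresponsive workers, $C=(1-r)\ln2$, $Z=r$, $\chi=1-r$ and $\psi(k)=pr^k$, and $\hat\psi$ interpolates $\psi$ linearly.

\subsection{LDPC and LDGM Codes}
A parity of $\Delta$ labels has bias $\theta^\Delta$, so its entropy falls short of $\ln2$ by about $\theta^{2\Delta}/2$. Gallager \cite{Gal} used this observation to bound the asymptotic rate of low-density parity-check (LDPC) codes. Sason and Urbanke \cite{SU} showed that a parity-check density of order $\log\frac1\epsilon$ is necessary and sufficient at a fixed gap $\epsilon$. Liu and Effros \cite{LE} showed that LDPC ensembles with growing degrees attain the optimal second-order rate.

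A query matrix is a sparse encoder, as in a low-density generator-matrix (LDGM) code. Logarithmic weights achieve capacity on the erasure channel \cite{Kak}, and the scaling exponent of those codes is studied in \cite{Mah}. On general BMS channels, weights $O(\log n)$ are obtained in \cite{PMP20b}, with a hidden constant that may grow without bound near capacity.

\subsection{Prior Work}
The scheme of \cite{PMP19} multiplies an LDGM matrix by an LDPC matrix, so the two row weights multiply. It was extended to wrong answers in \cite[Theorem 14]{PMP20a}, with queries of size $O(\log\frac1\epsilon\,(\log n)^{s})$ for $s$ above about $1.17$. For independently drawn queries of bounded size, sharp thresholds of order $n\log n$ are given in \cite{ALS,KC}; see also \cite{CLKH} for the tradeoff between the number and the size of queries. Without a sparsity constraint, the dispersion of joint source-channel coding was found in \cite{WIK,KV}.

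Our proofs borrow several ideas. The converse combines Gallager's observation with a change of measure, as in \cite{TW}, and with the counting argument of \cite{VH}. The step that makes this work for arbitrary matrices is Lemma \ref{lem:ent}, an entropy comparison similar in spirit to those of \cite{Sam}. The recursion in Lemma \ref{lem:single} is modeled on the proof of Janson's inequality in \cite{BS}. The direct part uses the usual configuration ensemble, a weight on the channel output in the manner of \cite{Gal}, and the random-coding union method of \cite{PPV}.

\section{Main Results}
We derive the theorems here from four propositions, which are proved in Section \ref{sec:proofs}.

\subsection{Noisy Queries and the Probability of Recovery}
\noindent\textbf{Problem Formulation:}
Let $P^*(n,m,\Delta)$ be the largest probability of recovering all $n$ labels, over all schemes and decoders. It is nondecreasing in $m$ and $\Delta$. \emph{Perfect recovery} means that the probability of recovery tends to $1$. Fix $\kappa>1$ and consider the range
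\begin{equation}\label{eq:range}
n/\kappa\le m\le\kappa n,\qquad (\ln n)/\kappa\le\Delta\le\kappa\ln n .
\end{equation}
Throughout, $n$ is sufficiently large and estimates are uniform over \eqref{eq:range}. Constants may depend on $p$, $\kappa$, the law of $\phi_1$, and the target error probability when there is one. The letters $c$ and $K$ denote positive constants, which may be decreased and increased, respectively, as needed.

We first record the properties of $\hat\psi$ that we use.

\begin{proposition}\label{prop:psi}
We have $\psi(k)\le Z^k$, $\psi(k)=Z^{k+o(k)}$ and $\hat\psi(d)=Z^{d+o(d)}$. The function $\ln\hat\psi$ is nonincreasing and Lipschitz. As $d\to\infty$, there are integers $k_1\le d\le k_2$, both equal to $d+o(d)$, such that $\hat\psi$ is linear on $[k_1,k_2]$ and agrees with $\psi$ at $k_1$ and $k_2$.
\end{proposition}

Define
\begin{equation}\label{eq:par}
\lambda=n\,\hat\psi(m\Delta/n),\qquad M=\chi m\,\theta^{2\Delta},\qquad v=nV_s+mV_c ,
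\end{equation}
and, for given $c$ and $K$,
\begin{gather*}
R=K\big(\sqrt M\ln n+Mn^{-c}\big),\qquad \eta=K\big(n^{-1/2}+n^{-c}\min\{\lambda,1\}\big),\\
z_\pm=\frac{mC-nh(p)+\frac12\ln n-\frac12M\pm R}{\sqrt v}.
\end{gather*}

\begin{proposition}\label{prop:conv}
There are $c,K>0$ such that $P^*(n,m,\Delta)\le e^{-\lambda}\Phi(z_+)+\eta$ in the range \eqref{eq:range}.
\end{proposition}

\begin{proposition}\label{prop:ach}
There are $c,K>0$ such that $P^*(n,m,\Delta)\ge e^{-\lambda}\Phi(z_-)-\eta$ in the range \eqref{eq:range}.
\end{proposition}

\noindent\textbf{Remark 1.}
Short queries cause two separate losses. An average item lies in at most $m\Delta/n$ queries, so about $\lambda$ labels would be misjudged even if all the other labels were known. Also, the answers are slightly biased, which wastes about $M/2$ nats. The propositions say that no matrix avoids these losses and that a good matrix suffers no others, to the stated accuracy. Since $M=O(n^{1-c})$, we have $R=o(M+\sqrt n)$.

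\subsection{Unresponsive Workers and the Optimal Query Size}

\begin{theorem}\label{thm:size}
Let each query go unanswered with probability $r\in(0,1)$, and fix $\delta\in(0,1)$. There is a constant $K_0$ for which the following holds uniformly over $K_0n^{-1/2}\le\epsilon\le1$. With $m$ given by \eqref{eq:m}, the least $\Delta$ such that $P^*(n,m,\Delta)\ge1-\delta$ is $\Delta_0+O(1)$, where
\begin{equation}\label{eq:size}
\Delta_0=\max\Big\{\frac nm\cdot\frac{\ln n}{\ln(1/r)},\ \frac{\ln(1/\epsilon)}{2\ln(1/\theta)}\Big\}.
\end{equation}
In particular, perfect recovery is achievable whenever $\epsilon\sqrt n\to\infty$ and $\Delta-\Delta_0\to\infty$.
\end{theorem}

\begin{IEEEproof}
Call the two terms in \eqref{eq:size} $\Delta_1$ and $\Delta_2$. We have $m=\Theta(n)$ and $\Delta_0=\Theta(\ln n)$, so \eqref{eq:range} holds when $\Delta=\Delta_0+O(1)$. With constants depending only on $p$ and $r$,
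\[
mC-nh(p)=\Theta(\epsilon n),\qquad \lambda=\Theta\big(r^{(\Delta-\Delta_1)m/n}\big),\qquad M=\Theta\big(\epsilon n\,\theta^{2(\Delta-\Delta_2)}\big).
\]
Let $k$ be a large constant integer. For $\Delta=\lceil\Delta_0\rceil+k$, we have $\lambda\le\delta/3$, and $M/2+R$ is at most half of $mC-nh(p)$. Hence $z_-=\Omega(K_0)$, and Proposition \ref{prop:ach} gives $P^*\ge1-\delta$ when $K_0$ is large.

For $\Delta=\lfloor\Delta_0\rfloor-k$ there are two cases. If $\Delta_0=\Delta_1$, then $e^{-\lambda}\le(1-\delta)/2$. If $\Delta_0=\Delta_2$, then $M/2-R$ is at least twice $mC-nh(p)$, so $z_+\le-\Omega(K_0)$. In both cases Proposition \ref{prop:conv} gives $P^*<1-\delta$. Monotonicity in $\Delta$ proves the first claim. The second follows because $\delta$ is arbitrary.
\end{IEEEproof}

\noindent\textbf{Remark 2.}
The single size $\lceil(1-r)\ln n/(H_b(p)\ln(1/r))\rceil$ therefore gives perfect recovery for every fixed $\epsilon>0$, and no smaller multiple of $\ln n$ does. The factor $\log\frac1\epsilon$ in \cite[Theorem 5]{PMP19} is unnecessary.

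\subsection{Noisy Queries and the Optimal Number of Queries}
We return to general workers. Let $m^*(n,\Delta,\delta)$ be the least $m$ with $P^*(n,m,\Delta)\ge1-\delta$. Let $\lambda_0$, $M_0$ and $v_0$ be the values of \eqref{eq:par} at the Shannon limit $m_0=nh(p)/C$.

\begin{theorem}\label{thm:number}
Fix $\delta\in(0,1)$. If $\Delta=O(\ln n)$ and $\limsup\lambda_0<\ln\frac1{1-\delta}$, then
\begin{equation}\label{eq:number}
m^*(n,\Delta,\delta)=\frac{nh(p)}C+\frac{\sqrt{v_0}}C\,\Phi^{-1}\big((1-\delta)e^{\lambda_0}\big)-\frac{\ln n}{2C}+\frac{\chi h(p)}{2C^2}\,n\theta^{2\Delta}+O(\mathcal E),
\end{equation}
where $\mathcal E=1+\sqrt{M_0}\ln n+n^{-c}(M_0+\lambda_0\sqrt n)$ for some $c>0$.
\end{theorem}

\begin{IEEEproof}
Since $\lambda_0$ is bounded, Proposition \ref{prop:psi} gives $\Delta=\Theta(\ln n)$. Hence $M_0=O(n^{1-c})$ and $\mathcal E=o(\sqrt n+M_0)$. The number $z_0=\Phi^{-1}((1-\delta)e^{\lambda_0})$ is bounded. The four explicit terms of \eqref{eq:number} add up to
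\[
m_1=m_0+\big(z_0\sqrt{v_0}-\tfrac12\ln n+\tfrac12M_0\big)/C .
\]
Take $m=\lceil m_1+k\mathcal E\rceil$ for a fixed real $k$. For $n$ large in terms of $k$, the implied constants below do not depend on $k$. From $m-m_0=O(\sqrt n+M_0)$ and the Lipschitz property of $\ln\hat\psi$, we get, for small $c$,
\[
\lambda=\lambda_0(1+O(n^{-c})),\qquad M=M_0(1+O(n^{-c})),\qquad \sqrt v=\sqrt{v_0}+O(1+M_0/\sqrt n).
\]
Put $x=\mathcal E/\sqrt v$. Then $z_\pm=z_0+(Ck+O(1))x$, and both $\eta$ and $|e^{-\lambda}-e^{-\lambda_0}|$ are $O(x)$ as well as $o(1)$. We also have $e^{-\lambda_0}\Phi(z_0)=1-\delta$ and $|\Phi(z)-\Phi(z_0)|=\Omega(\min\{|z-z_0|,1\})$. For large $|k|$, the change in $\Phi$ is thus $\Omega(\min\{|k|x,1\})$, which exceeds the other errors. Proposition \ref{prop:ach} gives $P^*>1-\delta$ for large positive $k$, and Proposition \ref{prop:conv} gives $P^*<1-\delta$ for large negative $k$. Monotonicity in $m$ finishes the proof.
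\end{IEEEproof}

\noindent\textbf{Remark 3.}
The threshold on $\lambda_0$ is sharp. If $\liminf\lambda_0>\ln\frac1{1-\delta}$, then Propositions \ref{prop:psi} and \ref{prop:conv} give $m^*\ge m_0+\Omega(n/\ln n)$.

For comparison, allow each question to be an arbitrary Boolean function of all the labels, chosen after the earlier answers are seen. The number of questions is still fixed in advance. Let $m^\circ(n,\delta)$ be the least number that gives error probability at most $\delta$.

\begin{proposition}\label{prop:free}
With $m=\Theta(n)$ such questions, the probability of recovery is at most
\[
\Phi\Big(\frac{mC-nh(p)+\frac12\ln n}{\sqrt v}\Big)+O(n^{-1/2}).
\]
\end{proposition}

\begin{corollary}\label{cor:price}
Let $\Delta=\lfloor\gamma\ln n\rfloor$ with $\gamma>\gamma_0:=C/(h(p)\ln(1/Z))$, and let
\[
\alpha=\max\Big\{1-2\gamma\ln\frac1\theta,\ \frac32-\frac\gamma{\gamma_0}\Big\}.
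\]
Then $m^*(n,\Delta,\delta)-m^\circ(n,\delta)$ is $n^{\alpha+o(1)}$ if $\alpha>0$, and is $O(1)$ if $\alpha<0$. The threshold for a bounded difference is therefore
\[
\gamma_1=\max\Big\{\frac1{2\ln(1/\theta)},\ \frac32\gamma_0\Big\}.
\]
\end{corollary}

\begin{IEEEproof}
We have $M_0=\Theta(n^{1-2\gamma\ln(1/\theta)})$ and $\lambda_0=n^{1-\gamma/\gamma_0+o(1)}\to0$. Let $m_2=m_0+(\sqrt{v_0}\,\Phi^{-1}(1-\delta)-\frac12\ln n)/C$. Theorem \ref{thm:number} gives
\[
m^*-m_2=\Theta(\lambda_0\sqrt n)+M_0/(2C)+O(\mathcal E),
\]
which is $n^{\alpha+o(1)}$ if $\alpha>0$ and $O(1)$ if $\alpha<0$. Applying this with a large $\gamma$ shows that $m^\circ\le m_2+O(1)$. Proposition \ref{prop:free} gives $m^\circ\ge m_2-O(1)$.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:psi}}
The bound $\psi(k)\le Z^k$ is the Bhattacharyya bound. By symmetry, the Chernoff information of one answer is $\ln(1/Z)$, so $\psi(k)=Z^{k+o(k)}$ \cite[Section 11.9]{CT}.

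The function $\hat\psi$ is convex and bounded, hence nonincreasing. It is piecewise linear, and its corners are at integers where it equals $\psi$. We have $\hat\psi(d)\le\psi(\lfloor d\rfloor)\le Z^{d-1}$. For every $Z'<Z$, some positive multiple of $(Z')^d$ is a convex minorant of $\psi$. Hence $\hat\psi(d)=Z^{d+o(d)}$.

Let $[k_1,k_2]$ be a maximal interval of linearity containing $d$. It is bounded, because $\hat\psi$ is positive and tends to $0$. Evaluation at its midpoint gives $\hat\psi(k_1)/2\le Z^{(k_1+k_2)/2-1}$. As $d\to\infty$, this forces $k_1\to\infty$ and then $k_2=k_1+o(k_1)$.

Finally, an answer of reliability $\phi_j$ can be simulated from one that is exact with probability $\phi_j$ and missing otherwise. Thus $\psi(k+1)\ge c_1\psi(k)$, where $c_1=1-\E\phi_1>0$. Extend $\hat\psi$ linearly to $[-1,0]$, so that $\hat\psi(-1)\le2\psi(0)$. Then $d\mapsto\frac{c_1}2\hat\psi(d-1)$ is a convex minorant of $\psi$, so $\hat\psi(k+1)\ge\frac{c_1}2\hat\psi(k)$. On $(k,k+1)$ it follows that $|\hat\psi'|\le\hat\psi(k)\le(2/c_1)\hat\psi$, which is the Lipschitz property. \hfill$\blacksquare$

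\subsection{Likelihoods and Single-Label Errors}
This subsection contains the tools common to the remaining proofs. Given $\phi$, put
\[
\sigma(x,e)=-\ln\Pr(X=x,E=e\mid\phi),\qquad S=\sigma(X,E)-m\ln2 .
\]
The variable $S$ is a sum of $n+m$ independent bounded terms, one for each $X_i$ and one for each $(\phi_j,E_j)$. By the Berry--Esseen theorem, uniformly in $t$,
\begin{equation}\label{eq:BE}
\Pr(S\le t)=\Phi\Big(\frac{t+mC-nh(p)}{\sqrt v}\Big)+O(n^{-1/2}).
\end{equation}
Since $V_s>0$, the same theorem applied to the label terms alone shows that, given $\phi$ and $E$, the variable $\sigma(X,E)$ lies in any unit interval with probability $O(n^{-1/2})$. Summing over unit intervals, as in \cite[Lemma 47]{PPV}, gives, uniformly in $t$ and $\phi$,
\begin{equation}\label{eq:tilt}
\E\big[e^{\sigma(X,E)-t}\,\one\{\sigma(X,E)\le t\}\mid\phi\big]=O(n^{-1/2}).
\end{equation}

Order the candidates $x$ by increasing $\sigma(x,Y+Ax)$, breaking ties lexicographically. Say that $x'$ \emph{beats} $x$ if it comes earlier. The decoder that returns the first candidate is optimal. For $u\in\Ftwo^n$,
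\begin{equation}\label{eq:D}
D(u):=\sigma(X+u,E+Au)-\sigma(X,E)=\sum_{i\in u}\ell_i+\sum_{j\in Au}L_j,
\end{equation}
where $\ell_i=(-1)^{X_i}\ln\frac{1-p}p$ and $L_j=(-1)^{E_j}\ln\frac{1+\phi_j}{1-\phi_j}\in(-\infty,\infty]$. We have $\E e^{-s\ell_i}\le1$ for $s\in[0,1]$, and $\E e^{-L_j/2}=Z$. Hence, for fixed $A$,
\begin{equation}\label{eq:bhat}
\Pr(X+u\text{ beats }X)\le\Pr(D(u)\le0)\le Z^{|Au|}.
\end{equation}

Let $B_i$ be the event that flipping only the $i$-th label of $X$ gives a candidate that beats $X$. It depends only on $X_i$ and on $(\phi_j,E_j)$ for $j\in a_i$. It is the error event of an optimal guess of $X_i$ when the other labels are known. Its probability is therefore $\psi_i:=\psi(|a_i|)$.

\begin{lemma}\label{lem:single}
Fix a scheme $A$ and a set $I$ of items whose columns have weight $O(\ln n)$. For real $t$, let $F=\{S\le t\}$, $U=F\setminus\bigcup_{i\in I}B_i$ and $\Pi=\prod_{i\in I}(1-\psi_i)$.

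(a) If $|a_i+a_k|>\zeta\ln n$ for all distinct $i,k\in I$, where $\zeta>0$ is a constant, then $\Pr(U)\le\Pi\Pr(F)+(1-\Pi)n^{-c}$.

(b) If $\psi_i\le n^{-1/2}$ for all $i\in I$, then $\Pr(U)\ge\Pi\Pr(F)-(1-\Pi)n^{-c}$.
\end{lemma}

\begin{IEEEproof}
Number the items of $I$ as $1,2,\dots$ by nonincreasing column weight. Let $U_i=F\setminus(B_1\cup\dots\cup B_i)$ and $q_i=\Pr(U_i)$, so that $q_i=q_{i-1}-\Pr(U_{i-1}\cap B_i)$. Let $I_i$ be the set of $k<i$ that share a query with $i$. It has $O(\ln^2n)$ elements.

Obtain $S_i$ from $S$ by deleting the terms of item $i$ and of its queries. Then $|S-S_i|\le b$ for a deterministic $b=O(\ln n)$. The events
\[
U^\pm=\{S_i\le t\pm b\}\setminus\bigcup_{k<i,\ k\notin I_i}B_k
\]
are independent of $B_i$. They satisfy $U_{i-1}\subseteq U^+$ and $U^-\subseteq U_{i-1}\cup\bigcup_{k\in I_i}B_k$. By \eqref{eq:BE}, $\Pr(U^+\setminus U^-)=O(n^{-1/2}\ln n)$.

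For (a), these facts give
\[
\Pr(U_{i-1}\cap B_i)\ge\psi_i\big(q_{i-1}-O(n^{-1/2}\ln n)\big)-\sum_{k\in I_i}\Pr(B_i\cap B_k).
\]
Let $Z_1=\E e^{-L_1/4}$. Since $0<Z<1$, the variable $L_1$ is not constant, so $Z_1<\sqrt Z$ by the Cauchy--Schwarz inequality. For $k<i$, Markov's inequality applied to $e^{-(D(\{i\})+D(\{k\}))/4}$ gives
\[
\Pr(B_i\cap B_k)\le Z^{|a_i\cap a_k|}Z_1^{|a_i+a_k|}=Z^{(|a_i|+|a_k|)/2}\big(Z_1/\sqrt Z\big)^{|a_i+a_k|}\le Z^{|a_i|}n^{-\Omega(1)}.
\]
Proposition \ref{prop:psi} gives $Z^{|a_i|}\le n^{o(1)}\psi_i$. Therefore $q_i\le(1-\psi_i)q_{i-1}+\psi_in^{-c}$, and (a) follows by iteration.

For (b),
\[
\Pr(U_{i-1}\cap B_i)\le\psi_i\Pr(U^+)\le\psi_i\Big(q_{i-1}+\sum_{k\in I_i}\psi_k+O(n^{-1/2}\ln n)\Big).
\]
Hence $q_i\ge(1-\psi_i)q_{i-1}-\psi_in^{-c}$, and we iterate again.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:conv}}
Gallager's argument bounds the entropy of $Y$. At a fixed error probability we need the stronger fact that $Y$ lies in a small set with high probability. Direct concentration bounds are too weak for this, because $A$ may have very heavy columns. The following lemma shows instead that the entropy bound survives a change of measure, whatever the matrix. The \emph{bias} of a bit $\xi$ is $\E(-1)^\xi$.

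\begin{lemma}\label{lem:ent}
Let $P$ be the law of independent bits with biases $\theta_1,\dots,\theta_l\in[0,\theta_*]$, where $\theta_*<1$. Let $\xi'$ have independent bits with biases $(1-\tau)\theta_i$, where $0<\tau\le1$. For every linear map $T$ on $\Ftwo^l$ and every random vector $\xi$ with law $\mu$,
\[
H(T\xi)\le H(T\xi')+\frac{2}{\tau(1-\theta_*^2)}\,D_{\rm KL}(\mu\|P).
\]
\end{lemma}

\begin{IEEEproof}
Let $g(u)=\ln2-h((1-u)/2)$. This function is even and convex, and $g'={\rm artanh}$. We claim that, for $|u|\le\theta_*$ and $|u+y|\le1$,
\begin{equation}\label{eq:g}
g((1-\tau)u)-g(u+y)\le\frac{y^2}{\tau(1-\theta_*^2)}.
\end{equation}
If $|y|\le\tau|u|$, the left side is nonpositive. Otherwise it is at most $g(u)-g(u+y)\le|g'(u)||y|\le|u||y|/(1-\theta_*^2)$, and $|u|<|y|/\tau$. This proves \eqref{eq:g}.

Take $\xi'$ independent of $\xi$. Let $H_i$ be the entropy of $T(\xi_1,\dots,\xi_i,\xi'_{i+1},\dots,\xi'_l)$, and let $\varepsilon_i=\E[(-1)^{\xi_i}\mid\xi_1,\dots,\xi_{i-1}]-\theta_i$. If the $i$-th column of $T$ is zero, then $H_i=H_{i-1}$. Otherwise, change the basis of the target space so that this column is the first unit vector, and write
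\[
T(\xi_1,\dots,\xi_{i-1},0,\xi'_{i+1},\dots,\xi'_l)=(B,V),
\]
where $B$ is the first bit. Then $H_i-H_{i-1}=H(B+\xi_i\mid V)-H(B+\xi_i'\mid V)$.

Put $u=\theta_i\E[(-1)^B\mid V]$ and $y=\E[(-1)^B\varepsilon_i\mid V]$. Given $V$, the bit $B+\xi_i$ has bias $u+y$, and the bit $B+\xi'_i$ has bias $(1-\tau)u$. By \eqref{eq:g} and Jensen's inequality,
\[
H_i-H_{i-1}\le\frac{\E y^2}{\tau(1-\theta_*^2)}\le\frac{\E\varepsilon_i^2}{\tau(1-\theta_*^2)}.
\]
Pinsker's inequality and the chain rule give $\sum_i\E\varepsilon_i^2\le2D_{\rm KL}(\mu\|P)$. Summing over $i$ proves the lemma.
\end{IEEEproof}

Now fix any scheme $A$, and use the optimal decoder described above.

\emph{Step 1: The answers lie in a small set.}
Let $s=m\ln2-M/2+K\sqrt M\ln n$. We find sets $G_\phi\subseteq\Ftwo^m$ with
\begin{equation}\label{eq:G}
|G_\phi|\le e^s,\qquad\Pr(Y\notin G_\phi)=O(1/n).
\end{equation}
If $M\le\ln^2n$, take $G_\phi=\Ftwo^m$. Otherwise take $G_\phi=\{y:\Pr(Y=y\mid\phi)\ge e^{-s}\}$, and let $\tau=(\ln n)/\sqrt M$.

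Put $M_\phi=\theta^{2\Delta}\sum_j\phi_j^2$. By Hoeffding's inequality, $|M_\phi-M|\le\sqrt M\ln n$ except with probability $O(1/n)$. Condition on such a $\phi$, and suppose that $\Pr(Y\notin G_\phi\mid\phi)\ge1/n$.

Discard the coordinates $E_j$ with $\phi_j=1$, which are identically zero. Let $P$ be the law of the remaining bits of $(X,E)$. Their biases are at most a constant $\theta_*<1$, and $Y$ is a linear function of them. Let $\mu$ be $P$ conditioned on $Y\notin G_\phi$. Then $D_{\rm KL}(\mu\|P)\le\ln n$. Under $\mu$, each value of $Y$ has probability at most $ne^{-s}$, so $Y$ has entropy at least $s-\ln n$.

When all biases in $P$ are multiplied by $1-\tau$, answer $j$ has bias at least $(1-\tau)^{\Delta+1}\theta^\Delta\phi_j$. By subadditivity and $g(u)\ge u^2/2$, the answers then have entropy at most $m\ln2-(1-2(\Delta+1)\tau)M_\phi/2$. Lemma \ref{lem:ent} yields
\[
s-\ln n\le m\ln2-\tfrac12M_\phi+(\Delta+1)\tau M_\phi+O(\tau^{-1}\ln n)=m\ln2-\tfrac12M+O(\sqrt M\ln n).
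\]
The implied constant does not depend on $K$, so this is a contradiction for large $K$. This proves \eqref{eq:G}.

\emph{Step 2: Counting.}
Given $\phi$, each value of $Y$ arises from at most one correctly decoded pair $(x,e)$. Hence the correctly decoded pairs with $Ax+e\in G_\phi$ and $\sigma(x,e)>s+\frac12\ln n$ have total probability at most $n^{-1/2}$. The decoder also fails whenever some $B_i$ occurs. With $F=\{S\le\frac12\ln n-\frac12M+R\}$, we obtain
\begin{equation}\label{eq:count}
\Pr(\text{recovery})\le\Pr\Big(F\setminus\bigcup_iB_i\Big)+O(n^{-1/2}).
\end{equation}

\emph{Step 3: Nearly equal columns.}
Let $c_2=\Pr(L_1\le0)\in(0,1)$ and $\zeta=1/(4\ln(1/c_2))$. Call item $i$ \emph{light} if $Z^{|a_i|}\ge n^{-3}$. Join two light items $i,k$ if $|a_i+a_k|\le\zeta\ln n$, and take a maximal matching in this graph.

Suppose first that the matching has at least $\sqrt n$ pairs. The set $a_i+a_k$ of one pair meets the corresponding sets of at most $\zeta\Delta\ln n$ other pairs. We can therefore select $\Omega(\sqrt n/\ln^2n)$ pairs whose sets are disjoint. For each selected pair, consider the event that $X_i=X_k=1$ and $L_j\le0$ for all $j\in a_i+a_k$. These events are independent, and each has probability at least $p^2n^{-1/4}$. By \eqref{eq:D}, each causes a decoding error. The probability of recovery is then at most $\exp(-\Omega(n^{1/4}/\ln^2n))\le\eta$, as required.

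Otherwise, $n'\ge n-2\sqrt n$ items are unmatched. Let $I$ consist of the light ones among them. By maximality, $I$ satisfies the hypothesis of Lemma \ref{lem:single}(a). The column weights sum to at most $m\Delta$, and an item that is not light has $\psi_i\le n^{-3}$. By Jensen's inequality and Proposition \ref{prop:psi},
\[
\sum_{i\in I}\psi_i\ge n'\hat\psi(m\Delta/n')-n^{-2}\ge\lambda\big(1-O(n^{-1/2}\ln n)\big)-n^{-2}.
\]
Consequently $\Pi\le e^{-\lambda}+O(n^{-c}\min\{\lambda,1\}+n^{-2})$. If $\Pr(F)\ge n^{-c}$, the bound in Lemma \ref{lem:single}(a) is nondecreasing in $\Pi$, and it gives
\[
\Pr\Big(F\setminus\bigcup_iB_i\Big)\le e^{-\lambda}\Pr(F)+O\big(n^{-c}\min\{\lambda,1\}+n^{-2}\big).
\]
If $\Pr(F)<n^{-c}$, the same inequality follows from $1-e^{-\lambda}\le\min\{\lambda,1\}$. Together with \eqref{eq:count} and \eqref{eq:BE}, it proves the proposition. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:ach}}
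We may assume $\lambda\le\ln n$, since otherwise the bound is trivial.

\emph{Step 1: The ensemble.}
Let $N=m\Delta$ and $d=N/n$, and take $k_1,k_2$ from Proposition \ref{prop:psi}. Choose integers $d_1,\dots,d_n\in[k_1,k_2]$ with sum $N$, all but at most one of which equal $k_1$ or $k_2$. By Proposition \ref{prop:psi},
\begin{equation}\label{eq:deg}
d_i=d+o(d),\qquad Z^{k_1}=\lambda n^{-1+o(1)},\qquad\sum_i\psi(d_i)\le\lambda+Z^{k_1}.
\end{equation}
Give each query $\Delta$ slots. Fill the $N$ slots uniformly at random, subject to item $i$ occupying exactly $d_i$ of them. Let $A_{ji}$ be the parity of the number of slots of query $j$ occupied by item $i$. All row weights are at most $\Delta$.

For $x\in\Ftwo^n$, let $\beta(x)=\frac1N\sum_id_i(-1)^{x_i}$. Given $x$ and $x'$, write $(x_i,x'_i)$ in every slot of item $i$, and let $\pi$ be the resulting empirical law on $\Ftwo^2$. In the \emph{independent model}, the slots are instead filled with i.i.d.\ samples of $\pi$. In that model the rows are independent. The two coordinates of a row sum have biases $\beta(x)^\Delta$ and $\beta(x')^\Delta$, and their XOR has bias $\beta(x+x')^\Delta$.

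\begin{lemma}\label{lem:comp}
The probability of any value of $(Ax,Ax')$ is at most $(N+1)^4$ times the probability of the same row sums in the independent model. If all four masses of $\pi$ are at least a constant $\pi_0>0$, the factor $(N+1)^4$ can be replaced by $O(1)$.
\end{lemma}

\begin{IEEEproof}
The true slot contents have the law of the independent model conditioned on the event $\Omega_\pi$ that the empirical law equals $\pi$. The method of types gives $\Pr(\Omega_\pi)\ge(N+1)^{-4}$ \cite[Section 11.1]{CT}, which proves the first claim.

For the second, Stirling's formula gives $\Pr(\Omega_\pi)=\Omega(N^{-3/2})$. In the independent model, let $Q$ be the event that the row sums take the prescribed values. Conditioning on all but one slot of each row shows that $\Pr(Q)\ge\pi_0^m$.

Form $\lfloor\Delta/2\rfloor$ disjoint pairs of slots in each row. Reveal all pair sums, the contents of the pairs with nonzero sum, and the unpaired slots. This determines whether $Q$ occurs. The $N_0$ remaining pairs have contents $(o,o)$, where the values $o\in\Ftwo^2$ are i.i.d.\ with law proportional to $\pi(o)^2$. The event $\Omega_\pi$ prescribes their multinomial counts, so it has conditional probability $O(N^{-3/2})$ when $N_0\ge N/10$. Each pair has zero sum independently with probability at least $\frac14$, so $\Pr(N_0<N/10)\le e^{-\Omega(N)}$. Hence
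\[
\Pr(Q\mid\Omega_\pi)\le O(1)\Pr(Q)+O(N^{3/2})e^{-\Omega(m\Delta)}.
\]
The last term is at most $\pi_0^m\le\Pr(Q)$, because $\Delta\to\infty$.
\end{IEEEproof}

Let $t=\frac12\ln n-\frac12M-R$ and $F=\{S\le t\}$. Let $I$ be the set of items whose slots lie in distinct queries. For $i\in I$ we have $|a_i|=d_i$. By \eqref{eq:deg}, Lemma \ref{lem:single}(b) applies, with $\Pi\ge\exp(-\lambda(1+n^{-1+o(1)}))$. For every $A$ in the ensemble, it follows that
\begin{equation}\label{eq:main}
\Pr\Big(F\setminus\bigcup_{i\in I}B_i\Big)\ge e^{-\lambda}\Phi(z_-)-O\big(n^{-1/2}+n^{-c}\min\{\lambda,1\}\big).
\end{equation}
It remains to show that, averaged over $A$, a suitable decoder fails on this event with probability $O(n^{-1/2})$.

\emph{Step 2: Nearby candidates.}
We bound the probability that no $B_i$ with $i\in I$ occurs, but some $X+u$ with $|u|\le\omega_0n$ beats $X$. The constant $\omega_0\in(0,\frac14]$ is chosen below.

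Call two items adjacent if they have slots in a common query. By \eqref{eq:D}, $D(u)$ is additive over the connected components of $u$. If $X+u$ beats $X$, then either some component has $D<0$, or all components have $D=0$ and the one containing the first index of $u$ wins the tie. So it suffices to consider connected $u$, other than single items of $I$.

First let $w=|u|\le m/k_2^2$. Expose the $s=\sum_{i\in u}d_i\le wk_2$ slots of $u$ one at a time. Let $J$ count those that fall in a query already hit. Each does so with conditional probability at most $s\Delta/(N-s)\le2s/m$. Thus $\E y^J\le\exp(2s^2y/m)$ for $y\ge1$. Also $|Au|\ge s-2J$. With $\nu=m/(wk_2^2)\ge1$, we get, for $k\ge0$,
\[
\E\big[Z^{|Au|}\one\{J\ge k\}\big]\le Z^s\nu^{-k}\,\E(\nu/Z^2)^J\le Z^{wk_1}\Big(\frac{wk_2^2}m\Big)^ke^{2w/Z^2}.
\]
A connected $u$ has $J\ge w-1$, and a single item outside $I$ has $J\ge1$. By \eqref{eq:bhat}, \eqref{eq:deg} and $\binom nw\le(en/w)^w$, these sets $u$ contribute at most
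\[
O(k_2^2Z^{k_1})+m\sum_{w\ge2}\big(O(k_2^2Z^{k_1})\big)^w\le n^{-1+o(1)}.
\]

Next let $m/k_2^2<w\le\omega_0n$ and $\omega=w/n$. Since $d/2\le d_i\le2d$, we have $0\le\beta(u)\le1-\omega$. In the independent model, each row therefore has odd parity with probability at least $\frac14\min\{1,\omega\Delta\}$. With $c_3=(1-Z)/(4\kappa)$, Lemma \ref{lem:comp} gives
\[
\sum_{|u|=w}\E Z^{|Au|}\le(N+1)^4\exp\big(nh(\omega)-c_3n\min\{1,\omega\Delta\}\big).
\]
Choose $\omega_0$ so that $h(\omega_0)\le c_3/2$. As $\omega=\Omega(1/\ln^2n)$, we also have $h(\omega)\le\omega\ln(e/\omega)=O(\omega\ln\ln n)\le c_3\omega\Delta/2$. The exponent is thus at most $-\frac{c_3}2n\min\{1,\omega\Delta\}$, and these sizes contribute $e^{-\Omega(n/\ln n)}$ in total.

\emph{Step 3: The decoder and a weight on the answers.}
Let $\bar\theta=\max\{1-\omega_0,1-\theta,\theta\}<1$. Put $\rho=n^{-c_4}$, where $c_4\in(0,\frac14]$ is small enough that $\bar\theta^\Delta\le\rho^3$. Call $x$ \emph{typical} if $|\beta(x)-\theta|\le\rho$. The decoder returns the first typical candidate in our order.

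Let $\mathcal T$ be the event that $X$ is typical and that both $\frac1m\sum_j\phi_j^2$ and $\frac1m\sum_j\phi_j(-1)^{E_j}$ are within $\rho$ of $\chi$. Hoeffding's inequality gives $\Pr(\mathcal T^c)\le e^{-\Omega(n\rho^2)}$.

A plain union bound over distant candidates would lose $M$ nats instead of $M/2$. To recover the factor of two, we use the weight
\[
W(y)=\prod_{j=1}^m\big(1-\theta^\Delta\phi_j(-1)^{y_j}\big).
\]
When $\frac1m\sum_j\phi_j^2$ is within $\rho$ of $\chi$, Taylor's formula gives
\[
\ln W(y)=-\theta^\Delta\sum_j\phi_j(-1)^{y_j}-\tfrac12M+O(M\rho).
\]
Condition on such a $\phi$ and on a typical $X=x$. In the independent model the answers are independent, with biases $\phi_j\beta(x)^\Delta=\phi_j\theta^\Delta(1+O(\Delta\rho))$. The sum $\theta^\Delta\sum_j\phi_j(-1)^{Y_j}$ then has mean $M+O(M\Delta\rho)$. By Hoeffding's inequality, it exceeds its mean by $5\sqrt{M\ln n}$ with probability at most $n^{-6}$. By the first part of Lemma \ref{lem:comp}, for a suitable constant $K_1$ the event
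\[
\mathcal W=\Big\{\ln W(Y)\ge-\tfrac32M-K_1\big(M\Delta\rho+\sqrt{M\ln n}\big)\Big\}
\]
satisfies $\Pr(\mathcal T\setminus\mathcal W)=O(1/n)$.

\emph{Step 4: Distant candidates.}
Fix a value $(x,e,\phi)$ in $\mathcal T$, so that only $A$ is random. Call $(x',e')$ a \emph{rival} if $x'$ is typical, $|x+x'|>\omega_0n$, and $\sigma(x',e')\le\sigma(x,e)$. Let $\mathcal N$ be the number of rivals for which $Y':=Ax'+e'$ equals $Y$. For bits $y,y'$ and real $b$,
\[
\one\{y=y'\}\big(1-b(-1)^y\big)=\tfrac12\big[1+(-1)^{y+y'}-b(-1)^y-b(-1)^{y'}\big].
\]
Apply this in each row with $b=\theta^\Delta\phi_j$. The expectations are nonnegative, so we may multiply the bounds $1+z\le e^z$. In the independent model this gives $\E[\one\{Y=Y'\}W(Y)]\le2^{-m}e^\Lambda$, where
\[
\Lambda=\beta(x+x')^\Delta\sum_j(-1)^{e_j+e_j'}-\theta^\Delta\beta(x)^\Delta\sum_j\phi_j(-1)^{e_j}-\theta^\Delta\beta(x')^\Delta\sum_j\phi_j(-1)^{e'_j}.
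\]

Call a pair $(x',e')$ \emph{central} if
\[
\beta(x+x'),\qquad\frac1m\sum_j(-1)^{e_j+e'_j},\qquad\frac1m\sum_j\phi_j(-1)^{e_j'}
\]
are within $2\rho$ of $\theta^2$, $\chi$ and $\chi$, respectively. For a central rival, each of the three products in $\Lambda$ equals $M+O(M\Delta\rho)$, so $\Lambda=-M+O(M\Delta\rho)$. The law $\pi$ is determined by $\beta(x)$, $\beta(x')$ and $\beta(x+x')$, and is within $O(\rho)$ of ${\rm Ber}(p)\times{\rm Ber}(p)$. Hence the second part of Lemma \ref{lem:comp} applies. The number of all rivals is at most
\[
\E\big[e^{\sigma(X',E')}\one\{\sigma(X',E')\le\sigma(x,e)\}\big]=O(n^{-1/2})\,e^{\sigma(x,e)}
\]
by \eqref{eq:tilt}, where $(X',E')$ is a fresh copy of $(X,E)$ given $\phi$. Central rivals therefore contribute at most $O(n^{-1/2})e^{S-M+O(M\Delta\rho)}$ to $\E_A[\mathcal NW(Y)]$.

For the fresh copy, the three averages that define centrality have means $\theta\beta(x)$, $\frac1m\sum_j\phi_j(-1)^{e_j}$ and $\frac1m\sum_j\phi_j^2$. On $\mathcal T$ these are within $\rho$ of their targets. By Hoeffding's inequality, $(X',E')$ is noncentral with probability at most $e^{-\Omega(n\rho^2)}$. Each rival has probability at least $e^{-\sigma(x,e)}$, so there are at most $e^{\sigma(x,e)-\Omega(n\rho^2)}$ noncentral rivals. Every rival satisfies
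\[
\theta-1\le\beta(x)+\beta(x')-1\le\beta(x+x')\le1-\omega_0 ,
\]
and hence $\Lambda\le3m\bar\theta^\Delta\le3m\rho^3$. Since $M\le m\rho^3$ and $n\rho^2\ge\sqrt n$, the noncentral rivals contribute at most
\[
(N+1)^4e^{S+3m\rho^3-\Omega(n\rho^2)}\le n^{-1/2}e^{S-M}.
\]
Adding the two contributions and using Markov's inequality, we find
\[
\Pr\nolimits_A(\mathcal N\ge1,\ \mathcal W)\le O(n^{-1/2})\exp\Big(S+\tfrac12M+O\big(M\Delta\rho+\sqrt{M\ln n}\big)\Big)=O(e^{S-t}),
\]
provided that $c<c_4$ and $K$ is large in the definition of $R$. Averaging over $F\cap\mathcal T$ and applying \eqref{eq:tilt} once more gives
\[
\Pr\big(F\cap\mathcal T\cap\mathcal W\cap\{\mathcal N\ge1\}\big)=O(n^{-1/2}).
\]

The decoder succeeds if $X$ is typical, no candidate within distance $\omega_0n$ beats $X$, and $\mathcal N=0$. By Steps 2--4, its success probability, averaged over $A$, is at least the right side of \eqref{eq:main} minus $O(n^{-1/2})$. Some matrix in the ensemble does at least as well as the average. \hfill$\blacksquare$

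\subsection{Proof of Proposition \ref{prop:free}}
Condition on $\phi$ and on any randomness used by the taskmaster. A sequence of answers $y$ determines all the questions and the estimate $\hat x$. If $\hat x=X$, it also determines $E$. So at most $2^m$ pairs $(x,e)$ are decoded correctly. Those with $\sigma(x,e)>m\ln2+\frac12\ln n$ have total probability at most $n^{-1/2}$. The probability of recovery is thus at most $\Pr(S\le\frac12\ln n)+n^{-1/2}$, and \eqref{eq:BE} gives the claim. \hfill$\blacksquare$

\section{Conclusion}
Near the Shannon limit, the cost of short XOR queries is described by two quantities: the expected number $\lambda$ of isolated label errors, and the entropy $M/2$ lost to biased answers. For unresponsive workers, they determine the optimal query size within an additive constant. For general symmetric noise, they determine the optimal number of queries up to the error term of Theorem \ref{thm:number}, which is bounded when $\Delta=\lfloor\gamma\ln n\rfloor$ with $\gamma>\gamma_1$.

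Some questions remain open. Our decoder searches exhaustively, and we do not know whether the same tradeoff can be attained in polynomial time. The error term $\sqrt{M_0}\ln n$ dominates both $1$ and $M_0$ for $O(\ln\ln n)$ values of $\Delta$, and we have not determined whether it can be removed. Finally, we have not treated nonbinary labels, or workers whose reliability decreases with the size of the query.

\end{document}
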